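# Sharp Detection Limits for the Signed Integer Valued Autoregressive Model Based on Pegram's Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MESINAR(1) model of Wu and Wang mixes an extended binomial thinning step, taken with probability $\phi$, with a Skellam$(\theta_1,\theta_2)$ innovation. We determine how far the root-$n$ rate for $\phi$ can be improved at serial independence, $\phi=0$. Let $p$ be the thinning probability. Put $\kappa=p^2$ for positive autocorrelation and $\kappa=p^2\max(\theta_1/\theta_2,\theta_2/\theta_1)$ for negative autocorrelation. When the other parameters are known, the optimal rate is $n^{-1/2}$ for $\kappa<1$, is faster for $\kappa=1$, and is $n^{-1/2-(\log\kappa+o(1))/(4\log\log n)}$ for $\kappa>1$. Conditional maximum likelihood attains these rates, while the Yule–Walker statistic misses the improvement. When the other parameters range over a compact box on which $\kappa>1$ and $p$ is not fixed, the detection boundary grows by the exact factor $(\frac12\log\log n)^{1/2}$. For independent asymmetric Skellam data, the likelihood ratio statistic against the negatively correlated model diverges on a compact parameter space, once the range of $p$ reaches into $\kappa>1$.

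*Key words and phrases*: Detection boundary, Extended binomial distribution, Infinite Fisher information, Pegram's operator, Skellam distribution.

## 1 Introduction

Differencing a count series gives a series on $\mathbb Z$, often with negative autocorrelation. Alzaid and Omair [1] modelled such data by extended binomial thinning and Skellam innovations. Pegram [13] built autoregressions by random mixing, and Khoo et al. [10] combined his operator with binomial thinning. Wu and Wang [16] joined these ideas in the MESINAR(1) model. They gave a root-$n$ normal limit for the conditional maximum likelihood (CML) estimator under regularity conditions, studied a Yule–Walker estimator, and compared fitted models by information criteria.

It is natural to ask whether the root-$n$ rate can be beaten. The observed path is a randomization of $n$ Bernoulli$(\phi)$ trials. Hence the rate for $\phi$ cannot be improved at any $\phi\in(0,1)$. At $\phi=0$ the same argument only rules out rates faster than $n^{-1}$. This is the point at which one decides whether the series is dependent at all. Boundary points of count models can have unusual rates, as Drost et al. [5] showed for the INAR(1) unit root.

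The closest earlier work concerns mixtures of independent observations. Li et al. [11] pointed out that the information about a mixing weight can be infinite. Battey et al. [4] derived the boundary behaviour of the maximum likelihood estimator for two known components whose density ratio lies in a stable domain of attraction. Normal limits with infinite information appear in the almost smooth models of Ibragimov and Has'minskii [9].

When a component has an unknown parameter, Hartigan [8] found that the likelihood ratio for normal mixtures diverges if the mean is unbounded. Liu and Shao [12] obtained its $\log\log n$ asymptotics, and Hall and Stewart [7] found the corresponding loss of power. Azaïs et al. [3] treated both bounded and unbounded parameter sets. Zhang and Volgushev [17] showed that divergence can also occur for nonparametric mixtures on bounded sets. These results do not give the rates for the MESINAR(1) model, whose information is carried by rare pairs of consecutive observations.

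In this paper we find the exact rate at $\phi=0$ with the other parameters known. It has a phase transition, which occurs only for negative autocorrelation and asymmetric innovations. Above the transition we also find the sharp detection boundary with the other parameters unknown. The main step is to locate the informative pairs and to show that they move as $p$ varies.

Section 2 defines the model and computes the rate. Section 3 proves its optimality and compares the CML and Yule–Walker methods. Section 4 treats unknown parameters. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Definition and Basic Properties

### 2.1 Skellam and Extended Binomial Distributions

Let $I_k$ be the modified Bessel function of the first kind. For $\theta=(\theta_1,\theta_2)\in(0,\infty)^2$, the Skellam distribution is
$$q(k)=e^{-\theta_1-\theta_2}(\theta_1/\theta_2)^{k/2}I_k(2\sqrt{\theta_1\theta_2}),\qquad k\in\mathbb Z .$$
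For $0<p<1$, $\beta>0$ and $m\in\mathbb Z$, the extended binomial distribution $EB(m,p,\beta^2)$ is
$$K(m,k)=\frac{I_k(2p\beta)\,I_{m-k}(2(1-p)\beta)}{I_m(2\beta)},\qquad k\in\mathbb Z .$$
Its mean is $pm$. We write $\eta=(p,\beta,\theta_1,\theta_2)$.

### 2.2 Model and Properties

Fix the sign $\delta\in\{1,-1\}$. Take independent variables $\varepsilon_t\sim q$ and $U_t\sim\mathrm{Bernoulli}(\phi)$, and independent random maps $S_t$ with $S_t(m)\sim K(m,\cdot)$. The MESINAR(1) process is
$$Z_0=\varepsilon_0,\qquad Z_t=U_t\,\delta S_t(Z_{t-1})+(1-U_t)\varepsilon_t .$$
Let $P_{\phi,\eta}$, or briefly $P_\phi$, be the law of $(Z_0,\dots,Z_n)$. The stationary distribution is within $\phi$ of $q$ in total variation. Since $\phi\to0$ in all our results, they also hold for the stationary process.

Under $P_0$ the observations are i.i.d. Skellam, and
$$\Lambda_n(\phi,\eta)=\frac{dP_\phi}{dP_0}=\prod_{t=1}^n(1-\phi+\phi h_t),\qquad h_t=h(Z_{t-1},Z_t)=\frac{K(Z_{t-1},\delta Z_t)}{q(Z_t)} .$$
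We have $E_0[h_t\mid Z_{t-1}]=1$, so the Fisher information for $\phi$ at zero is $E_0h^2-1$. Define
$$V(x)=E_0[h\min(h,x)],\qquad H(a)=E_0\min(a^2h^2,ah)=a^2V(1/a).$$
The function $H$ is continuous and increases strictly from $0$ to $\infty$. Let $a_n=a_n(\eta)$ be the solution of
$$nH(a_n)=1,$$
and put
$$\kappa=\begin{cases}p^2,&\delta=1,\\ p^2\max(\theta_1/\theta_2,\ \theta_2/\theta_1),&\delta=-1.\end{cases}$$

**Theorem 1.** *Fix $\delta$ and $\eta$. The Fisher information at $\phi=0$ is finite if and only if $\kappa<1$. As $n\to\infty$:*

*(a) if $\kappa<1$, then $a_n\sim(nE_0h^2)^{-1/2}$;*

*(b) if $\kappa=1$, then*
$$a_n=n^{-1/2}\exp\left\{-(1-p+o(1))\sqrt{\frac{\max(\theta_1,\theta_2)\log n}{2\log\log n}}\right\};$$

*(c) if $\kappa>1$, then*
$$a_n=n^{-1/2}\exp\left\{-(\log\kappa+o(1))\frac{\log n}{4\log\log n}\right\}.$$

*Proof.* See Appendix A.1.

**Remark 1.** Let $\delta=-1$ and $\theta_1>\theta_2$. Thinning sends a large value $k$ to $-k$ with probability of order $p^k$. An innovation reaches $-k$ only with probability of order $\theta_2^k/k!$. This pair contributes $q(k)K(k,k)^2/q(-k)\asymp\kappa^k$ to the information, which explains the threshold.

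## 3 Estimation

### 3.1 CML Estimation Method

In this section $\eta$ is known. Let $\hat\phi_n$ maximize $\Lambda_n(\phi,\eta)$ over $[0,1]$, and put
$$\Delta_n=a_n\sum_{t=1}^n(h_t-1),\qquad \sigma^2=1-\frac1{E_0h^2}\in(0,1].$$
Thus $\sigma^2=1$ exactly when $\kappa\ge1$. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Fix $\delta$, $\eta$ and $u\ge0$.*

*(a) Under $P_0$, $\Delta_n\xrightarrow{d}N(0,\sigma^2)$ and $\log\Lambda_n(ua_n,\eta)=u\Delta_n-\sigma^2u^2/2+o_P(1)$.*

*(b) For every sequence of estimators $\tilde\phi_n$,*
$$\liminf_{n\to\infty}\ \max_{\phi\in\{0,ua_n\}}P_\phi\big(|\tilde\phi_n-\phi|\ge ua_n/2\big)\ \ge\ \Phi(-\sigma u/2).$$
*Every test of $\phi=0$ with asymptotic level $\alpha\in(0,1)$ has asymptotic power at most $\Phi(\sigma u+\Phi^{-1}(\alpha))$ at $\phi=ua_n$.*

*(c) Under $P_{ua_n}$, $\hat\phi_n/a_n\xrightarrow{d}\max(0,u+\xi/\sigma)$, where $\xi\sim N(0,1)$. The test that rejects when $\Delta_n>\sigma\Phi^{-1}(1-\alpha)$ attains the power bound.*

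*Proof.* See Appendix A.3.

Hence the root-$n$ rate can be improved if and only if $\kappa\ge1$, and never by a fixed power of $n$.

### 3.2 Yule–Walker Estimation

The Yule–Walker estimator of $\phi p$ in [16] is $\delta\hat\rho_1$, where $\hat\rho_1$ is the sample autocorrelation at lag one.

**Proposition 1.** *Fix $\delta$ and $\eta$. If $n\phi_n^2\to0$, then $\sqrt n\,\hat\rho_1\xrightarrow{d}N(0,1)$ under $P_{\phi_n}$.*

*Proof.* See Appendix A.3.

For $\kappa\ge1$ we have $na_n^2\to0$. At $\phi=ua_n$ the Yule–Walker test therefore has asymptotic power equal to its level, however large $u$ is.

## 4 Testing with Unknown Parameters

Under independence, $p$ and $\beta$ are not identified. Let $\delta=-1$, and let $\Omega=\mathcal P\times\mathcal B\times\Theta$ be a compact box of values of $\eta$. The interval $\mathcal P$ has positive length, while the other sides may be single points. For $\tau>0$ put
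$$\phi_\eta=a_n(\eta)\sqrt{\tau\log\log n},\qquad 
\mathcal R_n(\tau)=\inf_\psi\Big\{\sup_{\eta\in\Omega}E_{0,\eta}\psi+\sup_{\eta\in\Omega}E_{\phi_\eta,\eta}(1-\psi)\Big\},$$
where the infimum is over all tests.

**Theorem 3.** *Suppose that $\kappa>1$ throughout $\Omega$.*

*(a) If $\tau<1/2$, then $\mathcal R_n(\tau)\to1$.*

*(b) If $\tau>1/2$, then $\mathcal R_n(\tau)\to0$. One sequence of tests, depending only on $\Omega$, achieves this for every $\tau>1/2$.*

*Proof.* See Appendices A.5 and A.6.

The constant $1/2$ is the same whether or not $\beta,\theta_1,\theta_2$ are known, and it does not depend on the length of $\mathcal P$. It arises because any such interval contains $(\log n)^{1/4+o(1)}$ asymptotically independent alternatives.

Next let $l_n(\phi,\eta)$ be the log-likelihood conditional on $Z_0$, and define
$$LR_n=2\Big\{\max_{[0,1]\times\Omega}l_n(\phi,\eta)-\max_\Omega l_n(0,\eta)\Big\}.$$

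**Theorem 4.** *Let the data be i.i.d. Skellam with parameter $\theta^0$ interior to $\Theta$, and let $\delta=-1$. Suppose that $\theta_1^0\ne\theta_2^0$ and*
$$\max\mathcal P>\sqrt{\min(\theta^0_1,\theta^0_2)/\max(\theta^0_1,\theta^0_2)} .$$
*Then, for every $\epsilon>0$,*
$$P\big(LR_n\ge(\tfrac12-\epsilon)\log\log n\big)\to1 .$$
*In particular, AIC prefers the MESINAR(1) model to the true i.i.d. model with probability tending to one.*

*Proof.* See Appendix A.5.

## 5 Examples

The four simulation settings of [16] have $\kappa=0.25$, $0.16$, $0.16$ and $0.64$, so all lie below the transition.

Now take $\delta=-1$, $\theta_1=4$ and $\theta_2=1$. These innovation parameters are close to the values $3.8991$ and $1.0149$ fitted to the Barbados series in [16]. Then $\kappa=4p^2$, and Theorem 1 gives the following rates.

| $p$ | Optimal rate $a_n$ at $\phi=0$ |
|---|---|
| $p<1/2$ | of order $n^{-1/2}$ |
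| $p=1/2$ | $n^{-1/2}\exp\{-(1+o(1))\sqrt{\log n/(2\log\log n)}\}$ |
| $p>1/2$ | $n^{-1/2-(\log(2p)+o(1))/(2\log\log n)}$ |

With $\delta=1$ and the same innovations, the rate is $n^{-1/2}$ for every $p$. The approximations improve only as $\log n/\log\log n$ grows, so we draw no conclusion about the Barbados data themselves.

## 6 Conclusion and Prospect

We have found the exact limit of inference on the mixing weight near independence when $\eta$ is known, and the exact cost of not knowing $\eta$ when $\kappa>1$. Two questions remain. Theorem 4 is only a lower bound, and we have not proved that $LR_n/\log\log n$ converges to $1/2$. Also, the test in Theorem 3(b) is a truncated likelihood scan, and we have not shown that the test based on $LR_n$ attains the same boundary.

## A Appendix

Replacing $Z_t$ by $-Z_t$ interchanges $\theta_1$ and $\theta_2$, so we assume $\theta_1\ge\theta_2$. Put
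$$\bar p=1-p,\quad r=\sqrt{\theta_1/\theta_2},\quad \lambda=\sqrt{\theta_1\theta_2},\quad b=\theta_1\bar p^2,\quad \gamma=\bar p\sqrt{\lambda/p}.$$
If $\kappa\ge1$, then $\delta=-1$ and $r\ge1/p>1$. The positive constants $c,C$ may change from line to line. All constants and asymptotic relations are uniform for $\eta$ in compact subsets of the region under discussion.

A *cell* is a possible value $z=(z_0,z_1)$ of a consecutive pair. We give it the coordinates $k=\delta z_1$ and $j=z_0-k$, and set
$$w(z)=q(z_0)q(z_1),\qquad \nu=wh,\qquad W=wh^2 .$$
Then $\nu$ is the law of $(\varepsilon_0,\delta S_1(\varepsilon_0))$, and $V(x)=\sum_z\min(W,x\nu)$. Finally, let
$$M=M(x)=\frac{\log x}{\log\log x},\qquad M_n=\frac{\log n}{2\log\log n},\qquad \ell_n=\log\log n .$$

### A.1 Proof of Theorem 1

The power series of $I_k$ gives
$$1\le I_k(2s)\,|k|!/s^{|k|}\le e^{s^2/(|k|+1)}.\tag{1}$$
Substituting this into the definitions, we obtain
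$$\nu\asymp r^{k+j}\Big(\frac\lambda\beta\Big)^{|k+j|}\frac{(p\beta)^{|k|}(\bar p\beta)^{|j|}}{|k|!\,|j|!},$$
$$W\asymp r^{(1-\delta)k+j}p^{2|k|}\Big(\frac\lambda{\beta^2}\Big)^{|k+j|-|k|}(\bar p\beta)^{2|j|}\frac{|k+j|!}{|k|!\,|j|!^2}.$$
For $k,j\ge0$ these relations become
$$\nu\asymp\nu_0=\frac{(p\theta_1)^k(\bar p\theta_1)^j}{k!\,j!},\qquad W\asymp W_0=\kappa^k\frac{b^j}{j!}\binom{k+j}{j}.\tag{2}$$
For $\delta=-1$ and $k,j\to\infty$, (1) also gives
$$h\sim e^{\theta_1+\theta_2}(p/\theta_2)^k\,\bar p^{\,j}\,(k+j)!/j!.\tag{3}$$
Since $\nu\le C^{1+|k|+|j|}/(|k|!\,|j|!)$, we have
$$\nu\{\max(|k|,|j|)\ge s\}\le e^{-(1+o(1))s\log s},\qquad s\to\infty.\tag{4}$$
The same bound holds for the tails of $q$.

For $k\ge0>j$ we have $|k+j|!\le k!\,|j|!$. Therefore
$$\sum_{j<0}W(k,j)\le CW(k,0)\le C\kappa^k,\qquad \sum_{j<0}\nu(k,j)\le C\nu(k,0).\tag{5}$$
By Vandermonde's identity, for $s>0$ and $k\ge0$,
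$$\sum_{j\ge0}\frac{s^j}{j!}\binom{k+j}{j}=e^s\sum_{i\ge0}\binom ki\frac{s^i}{i!}\le e^{s+2\sqrt{sk}}.$$
For $k<0$ this yields $\sum_jW(k,j)\le Cp^{2|k|}e^{C\sqrt{|k|}}$. Hence the cells with $k<0$ have bounded total $W$-mass.

Put $G(k)=k\log\kappa+2\sqrt{bk}$. The same inequality and (5) give the first bound below. The inequality $(k+j)!/k!\ge k^j$ and Stirling's formula give the second:
$$\sum_jW(k,j)\le Ce^{G(k)}\quad(k\ge0),\qquad W\big(k,\lfloor\sqrt{bk}\rfloor\big)\ge ck^{-C}e^{G(k)}\quad(k\ge1).\tag{6}$$
Thus $E_0h^2=\sum W$ is finite exactly when $\kappa<1$. Since $a_n\to0$ and $na_n^2=1/V(1/a_n)$, part (a) follows.

Let $\kappa\ge1$ and fix $\epsilon\in(0,1/2)$. By (4), the cells with $k>(1+\epsilon)M$ contribute at most $x^{-\epsilon+o(1)}$ to $V(x)$. At $k=\lfloor(1-\epsilon)M\rfloor$, $j=\lfloor\sqrt{bk}\rfloor$, formula (3) gives $h=x^{1-\epsilon+o(1)}<x$. So (6) implies
$$G((1-\epsilon)M)-C\log M\le\log V(x)\le G((1+\epsilon)M)+C\log M.\tag{7}$$
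Hence $\log V(x)\sim G(M)=o(\log x)$. It follows that $a_n=n^{-1/2+o(1)}$ and $M(1/a_n)\sim M_n$. Consequently
$$a_n=n^{-1/2}\exp\{-(\tfrac12+o(1))G(M_n)\},$$
which proves (b) and (c). $\square$

### A.2 Location of the Informative Cells

Define a probability distribution on cells, and a set of cells, by
$$\Pi(z)=\frac{\min(W(z),x\nu(z))}{V(x)},\qquad \mathcal C=\{z:\Pi(z)\ge M^{-4}\}.$$

**Lemma 1.** *Let $\kappa\ge1$ and $x\to\infty$.*

*(i) $\Pi(\mathcal C^c)\le CM^{-2}$ and $\max_z\Pi(z)\ge cM^{-2}$.*

*(ii) On $\mathcal C$ we have $k\sim M$, $j\sim\gamma\sqrt M$ and $h\le CM^4x$.*

*(iii) $\Pi(\mathcal C\cap\{h>xy\})\le C/y$ for all $y\ge1$. Moreover, $\Pi(h>x/\log M)\to0$.*

*(iv) If $\kappa>1$, the diameter of $\mathcal C$ in the coordinates $(k,j)$ is at most $CM^{1/4}\sqrt{\log M}$.*

*Proof.* (i) By (4), the cells outside the square $|k|,|j|\le2M$ have $\Pi$-mass at most $x^{-1+o(1)}$. The square contains $O(M^2)$ cells. Both claims follow.

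(ii) Call a cell *large* if $\Pi(z)\ge M^{-5}$. By (4), a large cell has $|j|\le2M$ and $k\le(1+\epsilon)M$. Also
$$G((1-\epsilon)M)-G((1-2\epsilon)M)\ge c\epsilon\sqrt M,$$
so (6) and (7) exclude $k<(1-2\epsilon)M$. Hence large cells have $k\sim M$.

Consider a large cell with $j\ge0$. Since $\Pi\le1$, no sequence of moves within the quadrant $k,j\ge0$ can multiply both $W_0$ and $\nu_0$ by $M^6$ or more. We use three moves. Put
$$v=\frac{\gamma^2k}{(j+1)(j+2)}.$$
The factors below follow from (2), using $\gamma^4=b^2/\kappa$ and $r\gamma^2=b/p$.

| Move | Factor for $W_0$ | Factor for $\nu_0$ |
|---|---|---|
| $j\mapsto j-1$ | $j^2/(b(k+j))$ | $j/(\bar p\theta_1)$ |
| $k\mapsto k-1$ | $k/(\kappa(k+j))$ | $k/(p\theta_1)$ |
| $T:(k,j)\mapsto(k-1,j+2)$ | $v^2(1+(j+1)/k)$ | $rv$ |

Let $L=\lceil\log^3M\rceil$. If $j>C\sqrt M$ with $C$ large, lowering $j$ a total of $L$ times multiplies both $W_0$ and $\nu_0$ by at least $2^L$. This is impossible, so $j\le C\sqrt M$.

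Suppose that $v>1+1/\log M$, and apply $T$ a total of $L$ times. If $j\le M^{1/3}$, then $v\ge cM^{1/3}$ along the whole path. Otherwise $v$ changes by a factor $1+O(LM^{-1/3})$. In both cases each step multiplies both quantities by at least $1+1/(2\log M)$, which is again impossible.

Hence $v\le1+1/\log M$, and so $j\asymp\sqrt M$. In particular, no cell $(k,0)$ is large. By (5), $\mathcal C$ then contains no cell with $j<0$.

Suppose now that $v<1-D/\log M$, where $D$ is a large constant. Apply $T^{-1}$ a total of $L$ times. This multiplies $W_0$ by at least $e^{DL/\log M}$ and $\nu_0$ by at least $r^{-L}$. Then lower $k$ a total of
$$L'=\lceil2L\log(er)/\log M\rceil$$
times. This multiplies $W_0$ by at least $(2\kappa)^{-L'}$ and $\nu_0$ by at least $M^{L'/2}\ge(er)^L$. For $D$ large enough, both net factors exceed $e^{L/\log M}>M^6$. This contradiction proves
$$v=1+O(1/\log M)\quad\text{on }\mathcal C,\tag{8}$$
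and thus $j\sim\gamma\sqrt M$.

Finally, let $z\in\mathcal C$ have $h>x$. Lowering $k$ five times multiplies $W$ by at least $c$ and $\nu$ by at least $cM^5$. It therefore multiplies $\Pi$ by at least $c\min(h/x,M^5)$. This factor cannot exceed $M^4$, so $h\le CM^4x$.

(iii) Let $z\in\mathcal C$ and $0\le i\le C\log M$. Each application of $T$ changes $v$ by a factor $1+O(M^{-1/2})$. By (8) and the table,
$$W(T^iz)\asymp W(z),\qquad \nu(T^iz)\asymp r^i\nu(z),\qquad h(T^iz)\asymp r^{-i}h(z).\tag{9}$$
By (ii), we need only consider $y\le CM^4$. Take $i=\lceil\log y/\log r\rceil$. If $h(z)>xy$, then (9) gives $\Pi(T^iz)\ge cy\,\Pi(z)$. Since $T^i$ is injective, summing proves the first claim.

Now take $y=\log M$ and $B=\mathcal C\cap\{x/y<h\le xy\}$. For $z\in B$ and $0\le i\le\log M$, we have $\Pi(T^iz)\ge c\Pi(z)$. By the last relation in (9), a given cell equals $T^iz$ for at most $C\log y$ such pairs $(z,i)$. Summing over the pairs gives
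$$\Pi(B)\log M\le C\log y .$$
Together with (i) and the first claim, this proves the second claim.

(iv) On the rectangle $M/2\le k\le2M$, $c\sqrt M\le j\le C\sqrt M$, Stirling's formula gives
$$\log\Pi(k,j)=\Psi(k,j)-j\log j+O(\log M).$$
Here $\Psi$ is the minimum of two functions. One is an affine function plus $(k+j)\log(k+j)-k\log k-j\log j$. The other is an affine function minus $k\log k$. Both are concave, so $\Psi$ is concave. The function $\Psi-j\log j$ has Lipschitz constant $O(\log M)$.

Take $(k,j),(k',j')\in\mathcal C$, and let $z^*$ be a cell nearest to their midpoint. Since $(j\log j)''\ge c/\sqrt M$ on the rectangle,
$$0\ge\log\Pi(z^*)\ge\frac{c(j-j')^2}{\sqrt M}-C\log M .$$
Thus $|j-j'|\le CM^{1/4}\sqrt{\log M}$.

By (ii), $\log W_0=\log V(x)+O(\log M)$ on $\mathcal C$. On the rectangle, a unit change in $j$ changes $\log W_0$ by $O(1)$. A unit increase in $k$ raises it by at least $\log\kappa>0$. Hence $|k-k'|\le C(|j-j'|+\log M)$. $\square$

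Since $V(x/\log M)\ge V(x)\,\Pi(h\le x/\log M)$ and $V$ is increasing, part (iii) gives
$$V(x/\log M)\sim V(x).\tag{10}$$

### A.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Write $a=a_n$ and $x=1/a$. For every $\epsilon>0$,
$$nE_0[\min(a^2h^2,ah);\,ah>\epsilon]=\Pi(h>\epsilon x)\to0.\tag{11}$$
For $\kappa\ge1$ this follows from Lemma 1(iii). For $\kappa<1$ it follows from $E_0h^2<\infty$. In particular, $\max_{t\le n}ah_t\to0$ in probability.

Put $\zeta_t=ah_t\mathbf 1\{ah_t\le1\}$ and $d_t=\zeta_t-E_0[\zeta_t\mid Z_{t-1}]$. The $d_t$ are martingale differences bounded by one, and (11) gives
$$\sum_tE_0|a(h_t-1)-d_t|\to0,\qquad \sum_tE_0|a(h_t-1)-(\zeta_t-a)|\to0 .$$
It also gives $nE_0\zeta_1^2\to1$, $nE_0\zeta_1^4\to0$ and $nE_0\zeta_1=na+o(1)$.

Hence $\sum_t(\zeta_t-a)^2$ has mean $1-na^2+o(1)\to\sigma^2$. Its terms are 1-dependent, so its variance is at most $3n(E_0\zeta_1^4+a^4)\to0$. Therefore both $\sum_td_t^2$ and $\sum_ta^2(h_t-1)^2$ converge in probability to $\sigma^2$.

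We apply the martingale central limit theorem [6, Theorem 3.2]. It states that a uniformly bounded martingale difference array with $\max_t|d_t|\to0$ and $\sum_td_t^2\to\sigma^2$ in probability has sum converging in law to $N(0,\sigma^2)$. This gives the limit of $\Delta_n$. Expanding $\log(1+ua(h_t-1))$ proves the rest of (a), uniformly for $u$ in bounded sets.

By Le Cam's third lemma [15, Example 6.7], $\Delta_n\xrightarrow{d}N(\sigma^2u,\sigma^2)$ under $P_{ua_n}$. The Neyman–Pearson lemma now gives the power bound and its attainment. It also shows that the least sum of errors in testing $0$ against $ua_n$ tends to $2\Phi(-\sigma u/2)$. Applying this to the test $\{\tilde\phi_n\ge ua_n/2\}$ proves (b).

The log-likelihood is concave in $u$, so (a) implies
$$\hat\phi_n/a_n=\max(0,\Delta_n)/\sigma^2+o_P(1).$$
By contiguity this also holds under $P_{ua_n}$, which proves (c). $\square$

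*Proof of Proposition 1.* Set $U_0=0$, $Z_0'=\varepsilon_0$ and
$$Z_t'=U_t\,\delta S_t(\varepsilon_{t-1})+(1-U_t)\varepsilon_t.\tag{12}$$
If no two consecutive $U_t$ equal one, then $Z_t=Z_t'$ for all $t\le n$. This event has probability at least $1-n\phi_n^2$.

By (4), $Z_t'$ has a bounded second moment conditionally on the $U$'s. Hence $\sum Z_t'$, $\sum Z_t'^2$ and $\sum Z_{t-1}'Z_t'$ differ in $L^1$ by $O(n\phi_n)=o(\sqrt n)$ from the corresponding sums of the $\varepsilon_t$. So $\sqrt n\hat\rho_1$ has the same limit as for i.i.d. data, namely $N(0,1)$. $\square$

### A.4 Three Lemmas for Theorems 3 and 4

From now on $\kappa>1$ on $\Omega$, and $\tau>0$ is fixed. Let $\Pi_\eta$ and $\mathcal C_\eta$ be the objects of Lemma 1 at $x=1/\phi_\eta$. Then $M(x)\sim M_n$ and $\log M_n\sim\ell_n$. Put
$$g_\eta=\phi_\eta h_\eta,\qquad \mu_\eta=nw_\eta,\qquad J_\eta=nH(\phi_\eta).$$
By the definitions, (10) and (7),
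$$\mu_\eta\min(g_\eta^2,g_\eta)=J_\eta\Pi_\eta,\qquad J_\eta\sim\tau\ell_n,\qquad n\phi_\eta^2\le e^{-cM_n}.\tag{13}$$
For large $n$, all the sets $\mathcal C_\eta$ lie in
$$R=\{z:\ 0.9M_n\le z_0\le2M_n,\ \ 0.9M_n\le-z_1\le2M_n\}.$$
Let $N_z=\#\{1\le t\le n:(Z_{t-1},Z_t)=z\}$ and $n_0=\lfloor\sqrt n\rfloor$.

**Lemma 2.** *Suppose that $n\phi^2\to0$. Under $P_{\phi,\eta}$, the joint law of $(Z_0,\dots,Z_{n_0})$ and $(N_z)_{z\in R}$ is within $o(1)$ in total variation of a law under which all these variables are independent, $Z_t\sim q$, and $N_z$ is Poisson with mean $\mu_\eta(z)(1+\phi h_\eta(z))$.*

*Proof.* Use (12), and put $Y_t=(\varepsilon_{t-1},Z_t')$. This sequence is 1-dependent, with marginal law $w(1-\phi+\phi h)$. By (4), each of $|\varepsilon_0|$ and $|S_1(\varepsilon_0)|$ is at least $0.9M_n$ with probability at most $n^{-0.45+o(1)}$. Hence $P(Y_t\in R)\le n^{-0.9+o(1)}$.

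The following events have vanishing probability:

1. Two consecutive $U_t$ equal one. The probability is at most $n\phi^2$.
2. $U_t=1$ for some $t\le n_0$. The probability is at most $n_0\phi$.
3. $Y_t\in R$ for some $t\le n_0+1$. The probability is at most $n^{-0.4+o(1)}$.
4. For some $t$, we have $U_{t-1}=1$, $U_t=0$, and either $Y_t$ or $(Z_{t-1}',Z_t')$ lies in $R$. Given these $U$'s, each pair has independent coordinates. So the probability is at most $n\phi\,n^{-0.9+o(1)}$.

Outside these events, $Z_t=\varepsilon_t$ for $t\le n_0$, and
$$N_z=\sum_{t=n_0+2}^n\mathbf 1\{Y_t=z\},\qquad z\in R .$$
These sums are independent of $\varepsilon_0,\dots,\varepsilon_{n_0}$.

We use the following form of [2, Theorem 2]. Let each indicator $X_\alpha$ be independent of the family of indicators outside a neighbourhood $\mathcal N_\alpha\ni\alpha$. Then $(X_\alpha)$ is within $4(B_1+B_2)$ in total variation of independent Poisson variables with the same means, where
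$$B_1=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}EX_\alpha\,EX_{\alpha'},\qquad B_2=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}EX_\alpha X_{\alpha'} .$$
Apply it to the indicators $\mathbf 1\{Y_t=z\}$, $z\in R$, with neighbourhoods given by time distance at most one. Then $B_1\le n^{-0.8+o(1)}$.

If $Y_t$ and $Y_{t+1}$ both lie in $R$, then $Z_t'<0<\varepsilon_t$, and so $U_t=1$. Since $U_t$ is independent of $Y_{t+1}$, we get $B_2\le n\phi\,n^{-0.9+o(1)}\to0$.

The resulting Poisson means differ from the stated ones by at most $(n_0+1+n\phi)n^{-0.9+o(1)}\to0$ in $\ell^1$. The total variation distance between two product Poisson laws is at most the $\ell^1$ distance between their means. $\square$

Define the truncated likelihood ratio
$$\Lambda_\eta^*=\prod_{z\in\mathcal C_\eta}(1+g_\eta(z))^{N_z}e^{-\mu_\eta(z)g_\eta(z)} .$$

**Lemma 3.** *Fix $s\ge0$. If the $N_z$, $z\in\mathcal C_\eta$, are independent Poisson variables with means $\mu_\eta(1+sg_\eta)$, then $\log\Lambda^*_\eta$ has mean $(s-\frac12+o(1))\tau\ell_n$ and variance $O(\ell_n)$.*

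*Proof.* Drop the index $\eta$. By (13), the mean and the variance are
$$J\sum_{\mathcal C}\Pi\,\frac{(1+sg)\log(1+g)-g}{\min(g^2,g)}\qquad\text{and}\qquad J\sum_{\mathcal C}\Pi\,\frac{(1+sg)\log^2(1+g)}{\min(g^2,g)} .$$
Both fractions are bounded in absolute value by $C(1+\log^2(1+g))$. The first tends to $s-\frac12$ as $g\to0$.

Since $g=h/x$, Lemma 1(iii) shows that $g\to0$ in $\Pi$-probability. It also shows that $\mathbf 1_{\mathcal C}\log^2(1+g)$ is uniformly integrable under $\Pi$. Finally, $\Pi(\mathcal C)\to1$. $\square$

Define the centre
$$\mathbf m(\eta)=\sum_z\Pi_\eta(z)\big(\min(|k|,2M_n),\ \min(|j|,2M_n)\big).$$
By dominated convergence, $H$ is jointly continuous in $(a,\eta)$, so $a_n(\eta)$ is continuous. Hence $\Pi_\eta$ and $\mathbf m(\eta)$ are continuous in $\eta$. By Lemma 1, there is a constant $C_0$ such that
$$|(k,j)-\mathbf m(\eta)|\le D_n:=C_0M_n^{1/4}\sqrt{\log M_n}\qquad\text{on }\mathcal C_\eta.\tag{14}$$

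**Lemma 4.** *Let $\eta,\eta'\in\Omega$ satisfy $|p-p'|\le M_n^{-1/4}/\log M_n$ and $|\theta-\theta'|\le n^{-1/5}$. Then, uniformly in such pairs,*
$$\max_R|\mu_\eta/\mu_{\eta'}-1|\to0,\qquad \sum_R|\mu_\eta-\mu_{\eta'}|\to0,\qquad \max_{\mathcal C_{\eta'}}|g_\eta/g_{\eta'}-1|\to0 .$$

*Proof.* The power series of $I_m$ gives $|\nabla_\theta\log q(m)|\le C(1+|m|)$. Hence $\mu_\eta/\mu_{\eta'}=1+O(M_nn^{-1/5})$ on $R$. Since $\sum_R\mu_\eta\le n^{0.1+o(1)}$, the first two claims follow.

Assume for the moment that $|\mathbf m(\eta)-\mathbf m(\eta')|\le3D_n$. Then $\mathcal D=\mathcal C_\eta\cup\mathcal C_{\eta'}$ has diameter at most $5D_n$. By (3), on $\mathcal D$ the function $\log(g_\eta/g_{\eta'})$ is within $o(1)$ of an affine function of $(k,j)$ with slopes
$$O(M_n^{-1/4}/\log M_n)=o(1/D_n).$$
So $g_\eta/g_{\eta'}=\varrho_n(1+o(1))$ on $\mathcal D$, for a number $\varrho_n$ that does not depend on the cell.

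By (13) and Lemma 1(i), the sum $\sum_{\mathcal D}\mu\min(g^2,g)$ is asymptotic to $\tau\ell_n$ for both parameter values. Multiplying $g$ by $\varrho_n$ multiplies this sum by a factor between $\varrho_n$ and $\varrho_n^2$. Therefore $\varrho_n\to1$, which is the third claim.

It also follows that $\Pi_\eta/\Pi_{\eta'}\to1$ on $\mathcal D$. By Lemma 1(i), a cell of largest $\Pi_{\eta'}$-mass then belongs to both $\mathcal C_\eta$ and $\mathcal C_{\eta'}$. Thus (14) gives $|\mathbf m(\eta)-\mathbf m(\eta')|\le2D_n$.

We have shown that, for large $n$, this distance never lies in $(2D_n,3D_n]$. Move $\eta$ along the segment that starts at $\eta'$. The distance starts at zero and is continuous, so it remains at most $2D_n$. The temporary assumption therefore always holds. $\square$

### A.5 Proofs of Theorem 3(a) and Theorem 4

*Proof of Theorem 3(a).* Fix $\beta$ and $\theta$. The second coordinate of $\mathbf m(\eta)$ is continuous in $p$ and equals $(\gamma+o(1))\sqrt{M_n}$. Since $\gamma$ is strictly decreasing in $p$, this coordinate covers an interval of length at least $c\sqrt{M_n}$.

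We can therefore choose
$$A_n=\lfloor M_n^{1/4}/\log M_n\rfloor$$
points $\eta_i$, differing only in $p$, whose centres are more than $2D_n$ apart. By (14), the sets $\mathcal C_{\eta_i}$ are disjoint. Note that $\log A_n\sim\ell_n/4$. Write $\Lambda_i=\Lambda_n(\phi_{\eta_i},\eta_i)$ and $\Lambda_i^*=\Lambda^*_{\eta_i}$. The rest of the proof takes place under their common null law $P_0$.

We first compare $\Lambda_i$ with $\Lambda_i^*$. Drop the index $i$, and put
$$f=g\mathbf 1_{\mathcal C^c},\qquad \zeta=\min(f,1)-\phi .$$
Checking the cases $z\in\mathcal C$ and $z\notin\mathcal C$ gives
$$1-\phi+\phi h\ge(1+g\mathbf 1_{\mathcal C})(1+\zeta).$$
Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-1/2$, we obtain $\log\Lambda\ge\log\Lambda^*+\mathcal E$, where
$$\mathcal E=\sum_{t=1}^n(\zeta_t-\zeta_t^2)+nE_0[g\mathbf 1_{\mathcal C}],\qquad \zeta_t=\zeta(Z_{t-1},Z_t).$$
Because $E_0g=\phi$, we have $E_0\zeta=-E_0[g\mathbf 1_{\mathcal C}]-E_0(f-1)_+$. By (13) and Lemma 1(i),
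$$nE_0\zeta^2+nE_0(f-1)_+\le n\phi^2+2J\,\Pi(\mathcal C^c)\le C\ell_nM_n^{-2}.$$
By 1-dependence, $\operatorname{Var}_0\sum_t\zeta_t\le3nE_0\zeta^2$. Hence $E_0|\mathcal E|\le C\sqrt{\ell_n}/M_n$. Summing over the $A_n$ indices shows that
$$\min_i\,(\log\Lambda_i-\log\Lambda_i^*)\ge-o_P(1).\tag{15}$$

Next we use the standard truncated second moment method. By Lemma 2, we may treat the $N_z$ as independent Poisson variables with means $\mu(z)$. Then the $\Lambda_i^*$ are independent. Each is the likelihood ratio of the Poisson law $Q_i$ with means $\mu(1+g_{\eta_i})$ on $\mathcal C_{\eta_i}$.

Choose $\epsilon>0$ with $\tau/2+\epsilon<1/4$, and set
$$F_i=\{|\log\Lambda_i^*-\tau\ell_n/2|\le\epsilon\ell_n\}.$$
Lemma 3 with $s=1$ gives $E[\Lambda_i^*\mathbf 1_{F_i}]=Q_i(F_i)\to1$, uniformly in $i$. Moreover,
$$\operatorname{Var}\Big(\frac1{A_n}\sum_i\Lambda_i^*\mathbf 1_{F_i}\Big)\le\frac{e^{(\tau/2+\epsilon)\ell_n}}{A_n}\to0 .$$
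Thus
$$\frac1{A_n}\sum_i\Lambda_i^*\mathbf 1_{F_i}\to1\quad\text{in probability},\tag{16}$$
and by Lemma 2 this also holds under $P_0$.

By (15) and (16), the average $\bar\Lambda=A_n^{-1}\sum_i\Lambda_i$ satisfies $\bar\Lambda\ge1-o_P(1)$. The total variation distance between $P_0$ and the uniform mixture of the alternatives is $E_0(1-\bar\Lambda)_+$, which therefore tends to zero. This proves $\mathcal R_n(\tau)\to1$. $\square$

*Proof of Theorem 4.* Choose a subinterval of $\mathcal P$ of positive length on which $\kappa>1$ at $\theta=\theta^0$. Apply the preceding construction to it, with any $\tau<1/2$. By (16), some $F_i$ occurs with probability tending to one. By (15), with probability tending to one,
$$2\max_i\log\Lambda_i\ge(\tau-3\epsilon)\ell_n .$$

The i.i.d. Skellam family is smooth, and the derivatives of $\log q(m)$ are $O(1+|m|)$ on $\Theta$. Its mean and variance are $\theta_1-\theta_2$ and $\theta_1+\theta_2$, so it is identifiable and has nonsingular information. By Wilks' theorem [15, Chapter 16], its maximized log-likelihood exceeds the value at $\theta^0$ by $O_P(1)$. Hence
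$$LR_n\ge2\max_i\log\Lambda_i-O_P(1).$$
Taking $\tau$ close to $1/2$ and $\epsilon$ small proves the bound. The claim about AIC follows because its penalty does not depend on $n$. $\square$

### A.6 Proof of Theorem 3(b)

We scan over a grid, as is usual in adaptive testing [14]. In this subsection $g_\eta$, $\mathcal C_\eta$ and $\Lambda_\eta^*$ are defined with the value $1/2$ in place of $\tau$.

Estimate $\theta$ from $Z_0,\dots,Z_{n_0}$ by matching the mean and variance, and project the estimate onto $\Theta$. Call the result $\hat\theta$. Fix $\beta_0\in\mathcal B$. Take a grid $p_1,\dots,p_{A_n'}$ in $\mathcal P$ with mesh at most $M_n^{-1/4}/\log M_n$ and $A_n'\asymp M_n^{1/4}\log M_n$. Put $\eta_i=(p_i,\beta_0,\hat\theta)$, and reject independence when
$$\max_i\Lambda^*_{\eta_i}>A_n'\ell_n .$$
The logarithm of this threshold is $(\frac14+o(1))\ell_n$.

Under both hypotheses, Lemma 2 lets us work with independent Poisson counts that are independent of $\hat\theta$. By Chebyshev's inequality, $|\hat\theta-\theta|\le n^{-1/5}$ with probability tending to one, uniformly on $\Omega$. We condition on such a value of $\hat\theta$, and write $\hat\mu$ for the common value of the $\mu_{\eta_i}$.

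Under the null, Lemma 4 allows us to replace the means $\mu_\eta$ by $\hat\mu$, at a total variation cost of $o(1)$. Each $\Lambda^*_{\eta_i}$ then has expectation one. By Markov's inequality and the union bound, the rejection probability is at most $1/\ell_n+o(1)$.

Under the alternative with $\tau>1/2$, the means are
$$\mu_\eta+\sqrt{2\tau}\,\mu_\eta g_\eta .$$
As before, replace the first term by $\hat\mu$. Fix $s\in(1,\sqrt{2\tau})$, and let $p_i$ be a grid point nearest to $p$. By Lemma 4, for large $n$ the means on $\mathcal C_{\eta_i}$ are at least $\hat\mu(1+sg_{\eta_i})$.

The statistic $\Lambda^*_{\eta_i}$ increases with every count, and a Poisson variable increases stochastically with its mean. Lemma 3 therefore gives
$$\log\Lambda^*_{\eta_i}\ge\Big(\frac s2-\frac14-o_P(1)\Big)\ell_n .$$
Since $s>1$, this exceeds the logarithm of the threshold with probability tending to one. All the estimates are uniform on $\Omega$, so $\mathcal R_n(\tau)\to0$. $\square$
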